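# Lower bounds for active learning of two-clock timed automata with observable resets and small zone graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The known cost bounds for learning multi-clock deterministic timed automata grow with the number $\Lambda$ of clock regions, even when a powerful teacher reveals all clock resets. We prove, without any complexity assumption, that this is unavoidable for learners whose hypotheses are timed automata. Hypotheses have diagonal-free guards and no silent transitions, but may be nondeterministic and use any number of clocks. For every large $N$, we construct deterministic two-clock targets whose binary description, zone graph and reachable time-abstract bisimulation quotient have total size at most $N$. Learning them requires more than $2^{N^{1/8}}$ queries or a hypothesis of size more than $2^{N^{1/8}}$. Moreover, no such learner runs in time $\Lambda^{o(1)}$ times a polynomial in these three sizes and the counterexample size. If pseudorandom functions exist in $\mathrm{NC}^1$, polynomial time is also impossible with arbitrary efficiently evaluable hypotheses.

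**Keywords** active learning, timed automata, query complexity, zone graph, reset information

## 1 Introduction

Active learning builds a model of a black-box system by questioning it. In Angluin's framework [1], the learner asks whether chosen words are accepted, proposes hypotheses, and receives counterexamples. Deterministic finite automata can be learned in this way in time polynomial in their size and in the length of the counterexamples.

Much work has sought a counterpart for timed automata [2]. Grinchtein et al. studied event-recording automata and obtained a query bound polynomial in a zone graph and in the largest constant [3]. One-clock automata are treated in [4–6], and Waga gave an algorithm for general deterministic timed automata (DTAs) [7]. Teng, Zhang and An learned multi-clock DTAs from a *powerful teacher*, who also reports clock resets [8]. Teng et al. then replaced the observation table of [8] by a timed classification tree [9]. This saves many queries in experiments. However, the bounds in [8, 9] remain polynomial in the number $\Lambda$ of regions, which is exponential in the bit length of the constants.

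Verification met the same obstacle and often avoids it by using zones [10] or time-abstract bisimulation [11]. Could a better data structure do the same for learning, at least when the teacher is powerful and the target has few zones? Earlier negative results leave this question open for the following reasons.

**Long words.** Verwer et al. showed that two-clock DTAs may be distinguishable only by exponentially long words [12]. An active learner, however, is allowed time polynomial in the length of its counterexamples.

**Hard reachability.** Reachability with two clocks is NP-hard [13] and indeed PSPACE-complete [14]. This does not bound the number of queries, and it says nothing about automata with small zone graphs.

**Unproved assumptions.** Cryptographic hardness results such as [15] are conditional and restrict only computation. The unconditional lower bounds for finite automata [16] are polynomial.

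We answer the question negatively. We construct a language that almost every target in a family agrees with on any given word, but that no small timed automaton recognizes. This strategy goes back to Angluin [17] and Hellerstein et al. [18]. We also use the fingerprint and fooling-set arguments for string equality [19], the encoding of subset sum by two clocks [13], input repetition as in [20], and a form of clock wrapping [21]. Two further devices make these tools work here. *Locks* keep the zone graph small without helping the learner. *Waits* make the old clock values of a hypothesis unreadable, however many clocks it has.

The paper makes three contributions.

- **An unconditional exponential bound.** With timed automata as hypotheses, two-clock DTAs cannot be learned from a powerful teacher by polynomially many queries of polynomial size. This holds for randomized learners with unlimited computation, and for targets whose zone graph and reachable bisimulation quotient are linear in the number of transitions (Theorems 1 and 4).
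- **Necessity of the region factor.** For the same learners, a running time polynomial in the other parameters must contain a positive power of $\Lambda$ (Theorem 5).
- **Other hypothesis formats.** Assuming pseudorandom functions in $\mathrm{NC}^1$, no efficiently evaluable format permits polynomial-time learning of such targets (Theorem 6).

## 2 Preliminaries

Logarithms are in base 2.

### 2.1 Timed automata, zones, and bisimulation

A *timed word* over an alphabet $\Sigma$ is a sequence $\omega=(\sigma_1,t_1)\cdots(\sigma_h,t_h)$ of letters and non-negative delays. Event $p$ has *timestamp* $\tau_p=t_1+\dots+t_p$, and $\tau_0=0$.

**Definition 1 (Timed automaton [2]).** A timed automaton (TA) $\mathcal A=(\Sigma,L,l_0,F,C,\Delta)$ has locations $L$, an initial location $l_0$, accepting locations $F$, clocks $C$ and transitions $\Delta$. A transition has a source, a letter, a guard, a set of clocks to reset, and a target. A guard is a conjunction of comparisons ($<,\le,=,\ge,>$) between single clocks and natural numbers.

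A *state* is a location together with a clock valuation. Clocks start at zero and advance with time. A run takes one transition per event, whose guard must hold before its resets are applied. The language $\mathcal L(\mathcal A)$ consists of the words with a run ending in $F$. A *complete deterministic* TA (CTA) has exactly one run on each word. These are the models of [8, 9].

The *size* $|\mathcal A|$ is the length of the description of $\mathcal A$ with binary constants. For two clocks and largest constant $\kappa$, the region bound used in [9] satisfies $\Lambda\le 8(2\kappa+2)^2$.

For a set $Z$ of valuations, let $Z^\uparrow$ be its closure under the passage of time.

**Definition 2 (Zone graph).** The initial node is $(l_0,\{\mathbf 0\}^\uparrow)$. A transition from $l$ to $l'$ with guard $\phi$ leads from $(l,Z)$ to $(l',Z'^\uparrow)$, where $Z'$ is obtained by applying its resets to $Z\cap\phi$, provided this set is non-empty. The zone graph consists of the reachable nodes. No extrapolation or subsumption is applied.

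**Definition 3 (Time-abstract bisimulation).** An equivalence on states is a time-abstract bisimulation if equivalent states agree on acceptance and can match each other's moves so as to reach equivalent states. A transition must be matched by a transition with the same letter, and a delay by some delay.

The *symbolic size* $\|\mathcal A\|$ is the sum of $|\mathcal A|$, the number of nodes of the zone graph, and the number of time-abstract bisimilarity classes of reachable states.

### 2.2 Active learning from a powerful teacher

The powerful teacher of [8, 9] holds a CTA and answers three kinds of queries.

- A *reset information query* lists the letters and clock valuations of a run. The answer lists its resets.
- A *membership query* lists letters, valuations and resets. The answer says whether they form an accepting run.
- An *equivalence query* submits a hypothesis. The answer is "yes" if its timed language is correct. Otherwise it is a misclassified timed word, together with the resets of the target on that word.

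In a *trace query*, the learner submits a timed word and obtains the resets along its run and whether it is accepted. In all our targets, one clock is reset exactly on one known letter. The listed values of that clock therefore determine the delays, and a query of either of the first two kinds can be answered by one trace query. We work with trace queries from now on.

A learner may be randomized, and it *succeeds* when it receives "yes". It *learns* a class if it succeeds with probability at least $1/2$ for every target in the class and every correct teacher. As usual, a time bound may depend on the bit length $\eta$ of the longest counterexample received so far, and must hold at every moment. Hypotheses are arbitrary TAs, except in Theorem 6.

## 3 Locked timed automata

Our targets have two clocks $x,y$ and three letters $\sigma_x,\sigma_y,\sigma_0$. The *default resets* are $\{x\}$ on $\sigma_x$, $\{y\}$ on $\sigma_y$, and none on $\sigma_0$. The value of $x$ just after a $\sigma_y$-transition is the *offset*. The target uses the offset to accumulate a sum.

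**Definition 4 (Script and controller).** Fix $q\ge2$. A *script* consists of steps $1,\dots,J$ and an integer $T$. Step $i$ is either an *addition*, with integer weight $a_i>0$, or a *pause*, with $a_i=0$. Put $W_i=a_1+\dots+a_i$ and $W=W_J$. We require $W>0$ and $0\le T\le W$.

A *choice sequence* $b$ has a digit $b_i\in\{0,1\}$ for each addition and $b_i\in\{0,\dots,q-1\}$ for each pause. It is *balanced* if $\sum_i a_ib_i=T$.

A *controller* $\Pi$ is a partial deterministic automaton with layers $0,\dots,J$. Each layer has at most $q$ states, and the first and last have one. It reads $b_i$ between layers $i-1$ and $i$, and accepts if it reaches the last layer.

**Definition 5 (Lock).** Let $\alpha\in\{0,1\}^\lambda$ be a *key*. The lock with centre $o^*$ and spacing $g$ is a path of $\lambda$ transitions labelled $\sigma_0$. The $j$-th guard is $y=jg$ if $\alpha_j=0$, and $x=o^*+jg$ if $\alpha_j=1$.

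**Lemma 1.** Suppose a lock is entered with $y=0$ and $x=o$, where $|o-o^*|<g$. Exactly one sequence of delays passes it. These delays are positive and sum to less than $(\lambda+1)g$. If $o=o^*$, they all equal $g$. Otherwise they determine $\alpha$.

*Proof.* The $j$-th event must occur when $y=jg+\alpha_j(o^*-o)$. All claims follow from this formula. □

For a script with $K$ pauses and a key of length $\lambda$, put

$$X=(\lambda+1)(W+1),\qquad Y=X+J+W+T,\qquad G=X+J+2W+1,$$

$$h=2\lambda+2+J+K,\qquad V=hG,\qquad I_i=[\,X+i+W_i,\ X+i+2W\,].$$

We call $I_i$ the $i$-th *window*.

**Definition 6 (Locked timed automaton).** The CTA $\mathcal A(\Pi,\alpha)$ consists of the following parts. Resets are the default ones unless stated otherwise.

1. *Entry.* The first transition is labelled $\sigma_y$ and has guard $x\le2W$. It is followed by the lock with centre $W$ and spacing $W+1$. A $\sigma_y$-transition with guard $y=X$ then leads to the initial state of $\Pi$.
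2. *Additions.* The states of $\Pi$ are locations. An edge reading $b_i$ at an addition becomes three $\sigma_y$-transitions with the endpoints of that edge. All require $y=1+a_ib_i$. One requires $x\in I_i$. The other two require $x$ to be below or above $I_i$, respectively, and reset both clocks.
3. *Pauses.* Number the pauses from $0$. An edge reading digit $b_i$ at pause number $j$ becomes two consecutive transitions through a new location. With $D=G+b_iVq^j$, the first has letter $\sigma_x$ and guard $x=D$. The second has letter $\sigma_y$ and guard $y=D+1$.
4. *Exit.* The last state of $\Pi$ starts the lock with centre $Y$ and spacing $G$. This lock ends in the only accepting location.
5. *Completion.* All remaining cases lead to a rejecting sink, which has an unguarded loop for each letter.

Both locks use the key $\alpha$. Transitions to the sink use the default resets, so reset information does not reveal where a run fails.

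**Theorem 1 (Small symbolic size).** The automaton $\mathcal A(\Pi,\alpha)$ has $|\Delta|=O(q^2h)$ transitions and constants at most $2Vq^K$. Its zone graph has at most $8|\Delta|$ nodes. Its reachable states fall into at most $3|\Delta|$ time-abstract bisimilarity classes.

*Proof.* The first sentence follows from the construction. Completeness gives $|L|\le|\Delta|$.

*Zones.* Each entry location has one zone. By Lemma 1, every initial offset in $[0,2W]$ can pass the entry lock, so layer $0$ is entered with exactly the offsets $I_0$.

Let $e_i\le i$ be the number of consecutive pauses ending at step $i$, so $e_i=0$ after an addition. We claim that a location in layer $i$ has no zones other than

$$\{y=0,\ x\in I_i\}^\uparrow\qquad\text{and}\qquad\{y=0,\ x=e_i\}^\uparrow .$$

A pause can be executed from every offset $o<G$ and changes it to $o+1$. Since then $I_i=I_{i-1}+1$, pauses preserve the claim.

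For an addition and either digit, $I_{i-1}+1+a_ib_i\supseteq I_i$. Thus, from the first zone of layer $i-1$, the transition inside the window yields exactly the first zone of layer $i$. Transitions outside the window yield the second. From the second zone, an addition occurs at $x=e_{i-1}+1+a_ib_i\le i+W_i$, below the window. This proves the claim.

Every other non-sink location after the entry has one incoming transition, and hence at most two zones.

At most $2|\Delta|$ zones enter the sink. There, $\sigma_0$ changes no zone, and repeating $\sigma_x$ or repeating $\sigma_y$ has no further effect. Once both resets have occurred, the zone is $\{x\ge y\}$ or $\{y\ge x\}$. So each entering zone accounts for at most three zones besides these two. The total is at most $2|L|+6|\Delta|\le8|\Delta|$.

*Bisimulation.* Ignore the window tests, which do not affect the target location. The transitions from a location to non-sink locations then test a single clock against a finite set of thresholds. Call these thresholds and the intervals into which they cut $[0,\infty)$ the *phases* of the location. There are at most $2|\Delta|+|L|\le3|\Delta|$ phases in total. Relate two reachable states if they have the same location and phase.

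By delaying, a state can reach exactly its own phase and all later phases. Delays can therefore be matched.

The phase and the letter determine the next location. Moreover, every location is entered in its first phase:

- For the entry lock and the transition after it, this follows from Lemma 1.
- Before an addition, $y=0$ and the thresholds are positive.
- Before a pause, $x<G$. In the middle of a pause, $y\le D$.
- For the exit lock, both the offset and $Y$ lie in $[0,G-1]$, so Lemma 1 applies.

The accepting location and the sink have one phase each. Transitions can therefore be matched as well. □

For a balanced sequence $b$, put $o_i=X+i+W+\sum_{j\le i}a_jb_j$. Its *honest word* is

$$\omega(b)=(\sigma_y,W)\,(\sigma_0,W+1)^\lambda\,(\sigma_y,W+1)\;w_1\cdots w_J\;(\sigma_0,G)^\lambda ,$$

where $w_i=(\sigma_y,1+a_ib_i)$ for an addition and $w_i=(\sigma_x,D-o_{i-1})(\sigma_y,o_{i-1}+1)$ for a pause.

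This word has length $h$, determines $b$, and does not depend on $\Pi$ or $\alpha$. If all pause digits are zero, every delay is at most $G$ and the first is smaller, so the duration is less than $V$. A digit $b_i$ at pause number $j$ adds $b_iVq^j$ to the first delay of that pause and changes no other delay.

The next lemma says that a learner who does not know the key sees only honest words being accepted.

**Lemma 2.** Fix $\Pi$ and a timed word $\omega$. For all keys $\alpha$ but at most one, the run of $\mathcal A(\Pi,\alpha)$ on $\omega$ uses the default resets, and it accepts exactly when $\omega=\omega(b)$ for a balanced $b$ accepted by $\Pi$.

*Proof.* If $\omega$ does not start with $(\sigma_y,W)$, it is not honest. By Lemma 1, it passes the entry lock for at most one key. For every other key it is rejected with default resets.

Suppose it starts with $(\sigma_y,W)$. Its run up to the exit lock is then independent of $\alpha$. If the run completes step $i$, its offset is $X+i+W+\sum_{j\le i}a_jb_j\in I_i$, where the $b_j$ are the digits used. Hence all resets are the default ones.

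If the run does not reach the exit lock, then $\omega$ is rejected and is not the honest word of a sequence accepted by $\Pi$. Otherwise it follows a sequence $b$ accepted by $\Pi$ and enters that lock with offset $Y+\sum_i a_ib_i-T$. If $b$ is balanced, every key accepts exactly when $\omega=\omega(b)$. If $b$ is unbalanced, $\omega$ is not honest and at most one key accepts it, by Lemma 1. □

## 4 Lower bounds via locked timed automata

We choose a script that forces a string $uv$ to be repeated. A target tests $u=v$ once per repetition with a secret fingerprint, which makes its error probability exponentially small. We then show that no small TA performs the test without error.

### 4.1 The target family

Let $q\ge2$ be a power of two and let $d,r,m\ge1$. Put

$$s=d\log q,\qquad P=2r+2,\qquad U=(2r+1)^{2m}.$$

A *wait* is a sequence of $d$ pauses. A *block* is a sequence of $m$ additions. A *mask* is a sequence of $s$ additions with weights $U,2U,\dots,2^{s-1}U$. The *repetition script* is

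$$\text{mask},\ \ \text{wait }1,\ \text{block }1,\ \text{wait }2,\ \dots,\ \text{block }P,\ \text{wait }P+1,\ \ \text{mask}.$$

For $0\le j\le r$, blocks $2j+1$ and $2j+2$ form *copy* $j$. For $0\le i<2m$, addition $i$ has weight $r(2r+1)^i$ in copy $0$ and $(2r+1)^i$ in every other copy. Finally,

$$T=(U-1)/2+U(2^s-1).$$

**Lemma 3.** A choice sequence is balanced if and only if its two masks have complementary digits and, for some $z\in\{0,1\}^{2m}$, copies $1,\dots,r$ equal $z$ and copy $0$ is the complement of $z$.

*Proof.* The block weights sum to $U-1$, and the mask weights are multiples of $U$. Balance therefore means that the masks contribute $U(2^s-1)$ and the blocks contribute $(U-1)/2$. The first condition says that the masks are complementary.

Let $z_{j,i}$ be digit $i$ of copy $j$. In base $2r+1$, the contribution of the blocks has digits $rz_{0,i}+\sum_{j=1}^r z_{j,i}$, without carries. All digits of $(U-1)/2$ equal $r$. Equality holds exactly when $z_{j,i}=1-z_{0,i}$ for all $i$ and all $j\ge1$. □

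We say that the honest word *carries* $z$. Write $z=uv$ with $u,v\in\{0,1\}^m$. Odd blocks depend only on $u$, and even blocks only on $v$. For this script, Theorem 1 gives

$$h=O(rm+rs+\lambda),\qquad \log\kappa=O\big(m\log(r+1)+rs+\log\lambda\big).\tag{1}$$

Until Theorem 6, we fix

$$r=d,\qquad \lambda=s,\qquad m=2ds(2d+3)+1,\qquad S=\lfloor 2^s/h^2\rfloor .$$

Let $\theta=(\theta_1,\dots,\theta_d)$ be a tuple of $(\log q)\times m$ matrices over $\mathbb F_2$. While reading a string $uv$ in copy $j\ge1$, the controller $\Pi_\theta$ accumulates $\theta_ju+\theta_jv$. It blocks at the end of the copy unless the result is zero. It ignores all other digits, so $q$ states per layer suffice.

The targets are $\mathcal A_{\alpha,\theta}=\mathcal A(\Pi_\theta,\alpha)$. By (1) and Theorem 1,

$$h=O(d^3s),\qquad\log\kappa=O\big(d^2s\log(d+1)\big),\qquad \|\mathcal A_{\alpha,\theta}\|=O\big(q^2d^5s^2\log(d+1)\big).\tag{2}$$

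The last bound also covers the bit length of an honest word.

Let $\mathcal L^*$ be the set of honest words carrying a string $uu$. The *ideal answer* to a trace query consists of the default resets and membership in $\mathcal L^*$.

**Lemma 4.** For every timed word and uniformly random $(\alpha,\theta)$, the answer of $\mathcal A_{\alpha,\theta}$ differs from the ideal answer with probability at most $2^{1-s}$.

*Proof.* For each $\theta$, the exceptional key of Lemma 2 has probability at most $2^{-s}$. For any other key, the answers differ only if the word is honest, carries $uv$ with $u\ne v$, and satisfies $\theta_j(u+v)=0$ for all $j$. This has probability $q^{-d}=2^{-s}$. □

### 4.2 Counterexample construction

A hypothesis with many clocks could try to store $u$ in them. We choose the waits so that it cannot read these clocks afterwards, and the mask so that it cannot read $u$ from the offset.

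**Theorem 2 (Honest counterexamples).** Let $\mathcal H$ be a possibly nondeterministic TA with any number of clocks, at most $S$ transitions and at most $S$ distinct constants. Then $\mathcal L(\mathcal H)$ and $\mathcal L^*$ differ on an honest word.

*Proof.* Call two reals *indistinguishable* if they compare in the same way with every constant of $\mathcal H$.

Divide an honest word as follows. The *head* runs to the end of wait $1$. For $1\le k\le P$, *stage* $k$ consists of block $k$ and wait $k+1$. Stage $P+1$ is the rest. Thus stage $k$ always follows wait $k$.

*Choosing the waits.* Let $\rho_k<2^s$ be the number whose base-$q$ digits, lowest first, are the digits of wait $k$. Put $V_k=V2^{s(k-1)}$. These digits lengthen the wait by $V_k\rho_k$. Since $S<2^s$, we can fix $\rho_k$ so that

$$\rho_k\not\equiv\lfloor c/V_k\rfloor\pmod{2^s}\qquad\text{for every constant $c$ of }\mathcal H.\tag{3}$$

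*Choosing the mask.* Let the first mask contribute $U\rho_0$, where $0\le\rho_0<2^s$. Consider the events from the start of wait $1$ to the end of wait $P+1$.

The timestamp of a $\sigma_x$-event is the sum of the values $D$ of the pauses so far. It is independent of $z$ and $\rho_0$. The timestamp of a $\sigma_y$-event $p$ is that of the last $\sigma_x$-event plus the offset. It therefore equals $U\rho_0+\pi_p$ plus a term independent of $z$ and $\rho_0$, where $\pi_p\in[0,U)$ is the weight chosen in the blocks up to $p$.

For two such events $p<p'$ with different letters, $\tau_{p'}-\tau_p$ thus lies in the interval

$$\{e\pm(U\rho_0+\pi):0\le\pi<U\},\tag{4}$$

where $e$ and the sign depend only on $p,p'$. For different $\rho_0$ these intervals are disjoint. There are fewer than $h^2$ pairs, and $Sh^2\le2^s$. We can therefore fix $\rho_0$ so that no interval (4) contains a constant of $\mathcal H$.

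Let $\omega_z$ be the honest word carrying $z$ with these choices. All words $\omega_z$ have the same letters and the same head. Fix an event $p'$ in stage $k$.

*Claim A.* The values $\tau_{p'}-\tau_p$ are mutually indistinguishable as $z$ ranges over all strings and $p$ over all positions before wait $k$, including $0$.

To see this, split the difference into four parts:

- Its value with all pause digits set to zero lies in $[0,V)$.
- The digits of earlier waits contribute at most $V_k-V$.
- The digits of wait $k$ contribute $V_k\rho_k$.
- The digits of later waits contribute a multiple of $2^sV_k$ that depends only on $p'$.

All the values therefore lie in one interval $[jV_k,(j+1)V_k)$ with $j\equiv\rho_k\pmod{2^s}$. By (3), this interval contains no constant.

*Claim B.* Let $p<p'$ lie in wait $k$ or stage $k$. The values of $\tau_{p'}-\tau_p$ in $\omega_z$ and $\omega_{z'}$ are indistinguishable if the words agree on block $k$, or if $k=P+1$.

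Suppose $k\le P$. For two $\sigma_x$-events, the difference is independent of $z$. For two $\sigma_y$-events, it depends on $z$ only through $\pi_{p'}-\pi_p$, which is determined by block $k$. For different letters, the choice of $\rho_0$ applies. Now suppose $k=P+1$. The blocks always contribute $(U-1)/2$ in total, so all delays from wait $P+1$ onwards are independent of $z$.

*Combining two runs.* If $\mathcal H$ rejects some $\omega_{uu}$, we are done. Otherwise fix an accepting run on each $\omega_{uu}$ and record its transitions at the $2d(2d+3)$ events in the waits. There are at most $2^{2ds(2d+3)}<2^m$ records. Hence two strings $u\ne v$ have the same record.

Form a sequence of transitions by taking the head and the odd stages from the run on $\omega_{uu}$, and the even stages from the run on $\omega_{vv}$. The runs agree on the waits, so this sequence is a path from the initial location to an accepting one. We show that its guards hold along $\omega_{uv}$.

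This is clear in the head. Consider an event $p'$ in stage $k$, and call the run supplying this stage the *donor*. For $k\le P$, the donor's word agrees with $\omega_{uv}$ on block $k$. The combined path and the donor use the same transitions throughout wait $k$ and stage $k$.

Take any clock. If those transitions reset it before $p'$, its last reset is at the same position in both paths, and Claim B applies. Otherwise its last reset precedes wait $k$ in both paths, possibly at different positions, and Claim A applies. In either case its two values at $p'$ are indistinguishable. The guard holds in the donor, so it holds in the combined path.

Thus $\mathcal H$ accepts $\omega_{uv}\notin\mathcal L^*$. □

### 4.3 Query complexity and time complexity

**Theorem 3 (Adversarial teacher).** The targets $\mathcal A_{\alpha,\theta}$ have correct powerful teachers with the following property. Take any learner with TA hypotheses and a uniformly random target. With probability at least $1-2/h^2$, every equivalence query receives an honest counterexample until the learner exceeds $S$ queries or submits a hypothesis of size greater than $S$.

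*Proof.* For each $\mathcal H$ of size at most $S$, fix a word $\omega_{\mathcal H}$ given by Theorem 2. The teacher returns $\omega_{\mathcal H}$ whenever it is a counterexample for the actual target. In all other cases it gives any correct answer.

Fix the learner's random choices. Run it against an ideal teacher, who gives ideal answers to trace queries and answers $\mathcal H$ with $\omega_{\mathcal H}$ and default resets. Stop before either limit is exceeded. This interaction does not depend on $(\alpha,\theta)$ and involves at most $S$ timed words.

By Lemma 4, the target gives the ideal answer on all these words with probability at least $1-S2^{1-s}\ge1-2/h^2$. In that event, each $\omega_{\mathcal H}$ is a true counterexample, and the real and ideal interactions coincide by induction on the queries. Averaging over the learner's choices finishes the proof. □

**Theorem 4 (Exponential lower bound).** Let $N$ be sufficiently large. For every learner with TA hypotheses, there are a two-clock, three-letter CTA $\mathcal A$ with $\|\mathcal A\|\le N$ and a powerful teacher for it such that the following holds with probability at least $3/4$. The learner does not succeed before it has made more than $2^{N^{1/8}}$ queries or submitted a hypothesis of size more than $2^{N^{1/8}}$.

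*Proof.* Take $q=2$ and $d=s=\lfloor N^{2/15}\rfloor$. By (2), every target has symbolic size $O(d^7\log d)\le N$. Also $h=O(d^4)$, so $S\ge2^{N^{1/8}}$. Apply Theorem 3 and choose a target for which the probability is at least its average. □

In particular, no such learner runs in time polynomial in $\|\mathcal A\|+\eta$. The next theorem also excludes any subpolynomial dependence on the number of regions.

**Theorem 5 (The region factor is necessary).** For every integer $c\ge1$ there is $\varepsilon>0$ such that no learner with TA hypotheses learns all two-clock CTAs from a powerful teacher in time

$$O\big((\|\mathcal A\|+\eta)^c\,\Lambda^\varepsilon\big).$$

*Proof.* Fix $d=3c+2$ and let $q$ grow. By (2), $h$ and $\log\kappa$ are $O(\log q)$. Hence $\Lambda\le q^e$ for a constant $e$ depending only on $c$. Put $\varepsilon=1/e$.

As long as all counterexamples are honest, $\|\mathcal A\|+\eta=O(q^2\log^2q)$, so the learner may use only $O(q^{3c+1})$ steps. For large $q$, this is less than $S=\lfloor q^{3c+2}/h^2\rfloor$. In that time the learner can exceed neither limit of Theorem 3. It therefore fails on some target with probability at least $1-2/h^2>1/2$. □

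Theorem 2 uses the form of the guards of a TA. For other hypothesis formats, we combine Section 3 with the standard argument that pseudorandom functions cannot be learned [22].

The assumption is that there is a family of functions $f:\{0,1\}^{2m}\to\{0,1\}$ with fan-in-two circuits of depth $O(\log m)$ such that no probabilistic polynomial-time oracle algorithm distinguishes a random member from a uniformly random function with non-negligible advantage. See [23] for constructions from number-theoretic assumptions.

**Theorem 6 (Arbitrary hypotheses).** Under this assumption, no learner whose hypotheses can be evaluated in polynomial time learns all two-clock CTAs from a powerful teacher in time polynomial in $\|\mathcal A\|+\eta$.

*Proof.* By Barrington's theorem [24], each member $f$ has a branching program of width $5$ and length $r=m^{O(1)}$ in which every instruction reads one fixed input bit. Use the repetition script with this $r$ and with $q=8$, $d=1$, $\lambda=m$. Let the controller $\Pi_f$ execute instruction $j$ during copy $j$, and block at the last step if the program rejects.

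By (1) and Theorem 1, $\|\mathcal A(\Pi_f,\alpha)\|$ and the bit length of honest words are polynomial in $m$. A polynomial-time learner therefore takes at most $B=m^{O(1)}$ steps while it receives only honest counterexamples.

Given an oracle $f$, a distinguisher simulates the learner for $B$ steps.

- It answers a trace query with default resets, and accepts the word exactly when it is honest and carries some $z$ with $f(z)=1$.
- At an equivalence query, it draws $m$ independent uniform strings $z$ and forms an honest word for each. It returns one on which the hypothesis disagrees with $f(z)$. If there is none, it stops and reports "pseudorandom".

Suppose $f$ is uniformly random. Except with negligible probability, all drawn strings are new. A hypothesis then passes its test with probability $2^{-m}$, so the report has negligible probability.

Suppose $f$ belongs to the family. Choose $\alpha$ at random, and consider a correct teacher for $\mathcal A(\Pi_f,\alpha)$ who first tries the same sampled words as counterexamples. Honest words are answered correctly for every key. By Lemma 2, except with probability $B2^{-m}$, the simulation agrees with this teacher until a test is passed. The learner cannot succeed without passing a test. The report therefore has probability at least $1/2-B2^{-m}$, contradicting pseudorandomness. □

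## 5 Illustrative case

Take $q=2$, $\lambda=2$, and a script consisting of an addition of weight $2$, a pause, and another addition of weight $2$, with $T=2$. Then

$$W=4,\quad X=15,\quad Y=24,\quad G=27,\quad h=10,\quad V=270.$$

The balanced sequence $(1,1,0)$ has the honest word

$$(\sigma_y,4)(\sigma_0,5)(\sigma_0,5)(\sigma_y,5)\;(\sigma_y,3)\;(\sigma_x,275)(\sigma_y,23)\;(\sigma_y,1)\;(\sigma_0,27)(\sigma_0,27).$$

Its offsets after the entry and after the three steps are $19,22,23,24$.

**Windows.** The entry can produce every offset in $I_0=[15,23]$. The first addition shifts this interval to $[16,24]$ or $[18,26]$, depending on its digit. The window cuts both to $I_1=[18,24]$, so the two digits lead to the same zone.

**Locks.** The unbalanced sequence $(1,1,1)$ ends with offset $26$. It can still pass the exit lock, so bisimulation does not separate offsets $24$ and $26$. However, the required delays are $(27,27)$, $(27,25)$, $(25,29)$ and $(25,27)$ for the keys $00$, $01$, $10$ and $11$. A learner must guess the key to use this run.

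**Waits.** In the honest word above, every clock that a hypothesis does not reset during or after the pause subsequently lies in $[270,540)$. Without a constant in this interval, the hypothesis cannot tell such clocks apart. The target carries its offset across the pause using two transitions.

## 6 Conclusion

With timed automata as hypotheses, a dependence on the number of regions like that in [8, 9] is inherent in learning DTAs from a powerful teacher. It persists for two clocks, short counterexamples, and targets whose zone graph and reachable bisimulation quotient have linear size. No observation table, classification tree or method of counterexample processing can remove it in the worst case.

We have not optimized the exponent $1/8$, and the exponent $\varepsilon$ in Theorem 5 depends on $c$. The unconditional bounds do not cover hypotheses with diagonal guards or silent transitions. The locks rely on equality guards, so the construction does not apply to targets with only strict guards.

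## References

1. Angluin D. Learning regular sets from queries and counterexamples. Inf Comput, 1987
2. Alur R, Dill D L. A theory of timed automata. Theor Comput Sci, 1994
3. Grinchtein O, Jonsson B, Leucker M. Learning of event-recording automata. FORMATS/FTRTFT, 2004; Theor Comput Sci, 2010
4. An J, Chen M, Zhan B, et al. Learning one-clock timed automata. TACAS, 2020
5. Xu R, An J, Zhan B. Active learning of one-clock timed automata using constraint solving. ATVA, 2022
6. Doveri K, Ganty P, Srivathsan B. A Myhill-Nerode characterization and active learning for one-clock timed automata. arXiv:2601.15104, 2026
7. Waga M. Active learning of deterministic timed automata with Myhill-Nerode style characterization. CAV, 2023
8. Teng Y, Zhang M, An J. Learning deterministic multi-clock timed automata. HSCC, 2024
9. Teng Y, et al. Active learning of deterministic timed automata via timed classification tree. Manuscript for Sci China Inf Sci
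10. Bengtsson J, Yi W. Timed automata: semantics, algorithms and tools. Lectures on Concurrency and Petri Nets, 2004
11. Tripakis S, Yovine S. Analysis of timed systems using time-abstracting bisimulations. Form Methods Syst Des, 2001
12. Verwer S, de Weerdt M, Witteveen C. The efficiency of identifying timed automata and the power of clocks. Inf Comput, 2011
13. Laroussinie F, Markey N, Schnoebelen P. Model checking timed automata with one or two clocks. CONCUR, 2004
14. Fearnley J, Jurdziński M. Reachability in two-clock timed automata is PSPACE-complete. Inf Comput, 2015
15. Angluin D, Kharitonov M. When won't membership queries help? J Comput Syst Sci, 1995
16. Kruger L, Garhewal B, Vaandrager F. Lower bounds for active automata learning. ICGI, 2023
17. Angluin D. Negative results for equivalence queries. Mach Learn, 1990
18. Hellerstein L, Pillaipakkamnatt K, Raghavan V, et al. How many queries are needed to learn? J ACM, 1996
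19. Kushilevitz E, Nisan N. Communication Complexity. Cambridge University Press, 1997
20. Pitt L, Warmuth M K. Prediction-preserving reducibility. J Comput Syst Sci, 1990
21. Henzinger T A, Kopke P W, Puri A, et al. What's decidable about hybrid automata? J Comput Syst Sci, 1998
22. Goldreich O, Goldwasser S, Micali S. How to construct random functions. J ACM, 1986
23. Naor M, Reingold O. Number-theoretic constructions of efficient pseudo-random functions. J ACM, 2004
24. Barrington D A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. J Comput Syst Sci, 1989
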